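# Sharp Universal Compressive Sensing via a Two-Branch Random-Phase Filter: (2+ε)S log(n/S) Samples for Sparse Signals with Random Signs

Claude

*Autonomous unpublished manuscript*

*Abstract:*

Li, Xiang and Li proposed to acquire a signal by subsampling both the signal itself and its convolution with a random waveform. We determine, to leading order, how many samples this scheme needs when the filter has unit gain and random phases. The signal has length $n$ and is $S$-sparse in an arbitrary fixed orthonormal basis, with an arbitrary fixed support and random signs. For $\log^3 n\le S\le c(\varepsilon)n$, we prove that $\ell_1$ minimization recovers it from $(2+\varepsilon)S\log(n/S)$ filtered samples and $S$ direct samples, with probability at least $1-(S/n)^{c(\varepsilon)}$. This is the count of a Gaussian matrix, and no linear measurement chosen without knowledge of the basis allows a constant below 2 for this decoder. The direct samples cannot be dropped. For $S=n^\beta$ dividing $n$, with $0<\beta<1$, the worst-case threshold of the filter alone is $S\max\{2\log(n/S),\log S\}$. Thus the second branch is needed exactly when $\beta>2/3$.

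## I. INTRODUCTION

Compressive sensing acquires a signal $x_0\in\mathbb R^n$ through a short vector of linear measurements

$$y=\Phi x_0. \tag{1.1}$$

Suppose that $x_0=\Psi\alpha_0$, where $\Psi$ is an orthogonal matrix and $\alpha_0$ has $S$ nonzero entries. The signal is reconstructed by the convex program

$$\min_\alpha\|\alpha\|_1\quad\text{subject to}\quad \Phi\Psi\alpha=y. \tag{1.2}$$

The benchmark is a Gaussian matrix $\Phi$. It is *universal*, since its performance does not depend on $\Psi$, and it needs $(2+o(1))S\log(n/S)$ rows as $S/n\to0$ [3, 4]. It is also slow to apply and hard to build. This led to the idea of passing the signal through a random filter and subsampling the output [5].

Romberg [2] proved that a random-phase filter is universal. For a fixed support and random signs, it needs at most $CS\log n+C\log^3n$ samples. Later improvements restrict the basis or the support. For signals sparse in time, Krahmer, Mendelson and Rauhut [6] obtained uniform recovery from $CS\log^2S\log^2n$ samples of a subgaussian filter. Mendelson, Rauhut and Ward [7] reduced this to $CS\log(en/S)$ for $S\lesssim\sqrt{n/\log n}$, and remarked that their method does not seem to extend to other bases. Recently Chen et al. [8] established the Gaussian phase transition at linear sparsity for many structured matrices, including unitary random convolutions, when the support is uniformly random.

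For arbitrary bases and supports there is a real obstruction. A filter maps periodic signals to periodic signals, so the samples must meet every residue class of the period. This costs $S\log S$ samples, by the coupon collector effect familiar from subsampled Hadamard transforms [9]. For subspace embeddings, the effect can be removed by a second round of randomization in series [10].

Li, Xiang and Li [1] proposed a parallel arrangement (Fig. 1), in which an extra branch samples the signal directly. They stated a bound of the same order as Romberg's. The extra branch has no quantitative role in their analysis.

```
        ┌──► random filter H ──► keep m samples     (branch 1)
  x₀ ───┤
        └──────────────────────► keep S samples     (branch 2)
```

Fig. 1. The two-branch measurement, with the sample counts used here.

We show that the direct branch removes the obstruction at negligible cost. With a random-phase filter, the total number of samples drops to the Gaussian value, including the leading constant, for every basis and support. We also find the exact leading-order threshold of Romberg's one-branch scheme at polynomial sparsity.

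The proof builds on several known ideas:

- the randomized Kaczmarz iteration [11], used in the spirit of the golfing scheme [12];
- the least-squares certificate [13];
- Maurey approximation on level sets [14, 15];
- localization of empirical processes, as in [16].

Lemma 3.2 is a version with sharp leading constant of known bounds for localized widths of polytopes [17, 18]. An $\ell_4$ bound and a Lipschitz residual are also used in [8] to turn an approximate certificate into exact recovery.

## II. MAIN RESULTS

Let $F$ be the unnormalized $n\times n$ discrete Fourier matrix. The filter is

$$H=\sqrt n\,U,\qquad U=n^{-1}F^*\Sigma F,\qquad \Sigma=\operatorname{diag}(\sigma_\omega)_{\omega\in\mathbb Z_n}. \tag{2.1}$$

Here $\sigma_{-\omega}=\overline{\sigma_\omega}$, and the entries are otherwise independent. They are uniform signs when $\omega=-\omega$ and uniform on the unit circle otherwise. Thus $U$ is a real orthogonal circulant matrix. This is the filter of [2]. It is obtained from the Gaussian filter of [1] by dividing each Fourier coefficient by its modulus.

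Let $\Omega_1$ and $\Omega_2$ be independent uniformly random subsets of $\mathbb Z_n$ of prescribed sizes. The matrix $\Phi$ consists of the rows of $H$ indexed by $\Omega_1$ and the rows of $\sqrt n I$ indexed by $\Omega_2$.

Fix an orthogonal matrix $\Psi$ and a set $\Gamma$ with $|\Gamma|=S$. Let $z\in\{\pm1\}^\Gamma$ be uniform and independent of $\Phi$. We say that *recovery holds* if every $\alpha_0$ with support $\Gamma$ and signs $z$ is the unique solution of (1.2). Logarithms are natural.

**THEOREM 2.1 (two branches).**

*For each $\varepsilon\in(0,1)$ there is $c=c(\varepsilon)>0$ with the following property. Let $\log^3n\le S\le cn$, and let $\Psi$ and $\Gamma$ be arbitrary. If*

$$|\Omega_1|\ge(2+\varepsilon)S\log(n/S),\qquad |\Omega_2|=S,$$

*then recovery holds with probability at least $1-(S/n)^c$.*

**THEOREM 2.2 (one branch).**

*In the setting of Theorem 2.1, assume also that $S\le n^{1-\varepsilon}$. The same conclusion holds with $\Omega_2=\emptyset$, provided that*

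$$|\Omega_1|\ge(1+\varepsilon)S\max\{2\log(n/S),\ \log S\}.$$

The next theorem gives the matching lower bounds.

**THEOREM 2.3.**

*Fix $\varepsilon\in(0,1)$.*

*(a) Let $1\le S\le c(\varepsilon)n$. Let $\Phi$ be any random matrix, independent of $z$, with at most $(2-\varepsilon)S\log(n/S)$ rows. Then there are $\Psi$ and $\Gamma$ for which recovery has probability at most $2e^{-S/2}$.*

*(b) Let $S$ divide $n$ and $S\to\infty$. Let $\Phi$ consist of $m$ uniformly chosen rows of any real circulant matrix. Assume either that $m\le(1-\varepsilon)S\log S$ and $m=o(n)$, or that $n/S$ is bounded and $m\le(1-\varepsilon)n$. Then, for a fixed support in the real Fourier basis, the probability of recovery tends to zero.*

As $S/n\to0$, the direct samples are a vanishing fraction of the total. The two-branch scheme is therefore asymptotically optimal for (1.2) among all universal linear measurements.

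The difference between the schemes is largest at linear sparsity. For $S=\rho n$ with $1/\rho$ a large fixed integer, the filter alone can fail even when 99% of its output is kept. With both branches, about $2\rho\log(1/\rho)\,n$ samples suffice with probability at least $1-\rho^c$.

## III. PROOFS

### 3.1 PRELIMINARIES

Throughout, $g$ is a standard Gaussian vector and $z$ is a vector of independent uniform signs. We write $\|\cdot\|$ for Euclidean and operator norms, $B_2$ for the Euclidean unit ball, and

$$w(X)=\mathbb E\sup_{x\in X}\langle g,x\rangle,\qquad [v]_p=n^{1/2-1/p}\|v\|_p\quad(v\in\mathbb R^n).$$

The width $w$ is subadditive and does not increase under linear contractions. The quantity $[v]_p$ increases with $p$, and $[v]_2=\|v\|$.

Let $\mathrm{cl}_s$ clip every coordinate to $[-s,s]$. Put

$$\mathrm{sf}_s(y)=y-\mathrm{cl}_s(y),\qquad \phi_s=\mathrm{cl}_{2s}-\mathrm{cl}_s .$$

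These maps are odd and 1-Lipschitz in each coordinate, and $\mathrm{sf}_s=\sum_{i\ge0}\phi_{2^is}$. Both $\|\mathrm{cl}_sy\|^2$ and $\|\phi_sy\|^2$ are at most $s\|y\|_1$.

We use symmetrization, contraction, the inequalities of Khintchine, Rosenthal and Burkholder, and the following facts. For (P1)–(P3) see [19, 20].

**(P1)** If $\varphi$ is $\beta$-Lipschitz, then $\Pr(|\varphi(g)-\mathbb E\varphi(g)|>u)\le2e^{-u^2/(C\beta^2)}$. The same holds for $\varphi(z)$ when $\varphi$ is also convex. Moreover, $\mathbb E\max_{i\le k}\langle z,x_i\rangle\le\sqrt{2\log k}\,\max_i\|x_i\|$.

**(P2)** (Sudakov, Dudley.) The Euclidean covering numbers of $X\subset\mathbb R^n$ satisfy, for all $s,s_0>0$,

$$s\sqrt{\log\mathcal N(X,s)}\le Cw(X),\qquad w(X)\le Cs_0\sqrt n+C\int_{s_0}^\infty\sqrt{\log\mathcal N(X,s)}\,ds.$$

**(P3)** (Talagrand.) If $u$ is a centered random vector and every $\langle u,x\rangle$ is subgaussian with parameter $\beta\|x\|$, then $\mathbb E\sup_X\langle u,x\rangle\le C\beta w(X)$.

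**(P4)** (Talagrand, Bousquet [21].) Let $Y_i$ be i.i.d. centered vectors with $\|Y_i\|\le b$. Put $Z=\|\sum_iY_i\|$ and $\sigma^2=\sup_{\|x\|=1}\sum_i\mathbb E\langle x,Y_i\rangle^2$. For $0<\delta<1$, with probability at least $1-e^{-u}$,

$$Z\le(1+\delta)\mathbb EZ+\sigma\sqrt{2u}+Cbu/\delta.$$

**(P5)** (Matrix Chernoff bound [22].) Let $r_1,\dots,r_m\in\mathbb R^S$ be independent, with $\mathbb Er_ir_i^T=I$ and $\|r_i\|\le\nu$. For $\theta>0$,

$$\mathbb E\operatorname{tr}\exp\Big(-\theta\nu^{-2}\sum_ir_ir_i^T\Big)\le S\exp\big(-(1-e^{-\theta})m/\nu^2\big).$$

The first lemma shows that the high peaks of an $\ell_1$-bounded average of flat vectors form a set of small width.

**LEMMA 3.1.**

*Let $v_j\in\mathbb R^n$ be at most $n$ vectors with $[v_j]_4\le a$. Suppose that $Y\subset\operatorname{conv}\{\pm v_j\}+Y_2$ and that $\|y\|_1\le\ell$ on $Y$. Then, for $\lambda\ge1$,*

$$w(\phi_{\lambda\ell/n}Y)\le C\log^{3/2}(2+\lambda\ell/a)\,\big(a\lambda^{-1/4}+w(Y_2)\big). \tag{3.1}$$

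*Proof:* Write $\phi=\phi_{\lambda\ell/n}$ and $s_1=\ell\lambda^{3/4}/\sqrt n$. The set $\phi Y$ lies in the ball of radius $s_1\lambda^{-1/4}$. This proves the claim if $s_1\le a/\sqrt n$. Otherwise, let $a/\sqrt n\le s\le s_1$.

Approximate a point of $\operatorname{conv}\{\pm v_j\}$ by the average of $k$ independent random vertices having that mean. By symmetrization and Khintchine's inequality, the expected error in $[\cdot]_4$ is at most $Ca/\sqrt k$. There are at most $(e(1+2n/k))^k$ such averages. Hence the hull has an $s$-net in $[\cdot]_4$ of log-cardinality at most

$$Ca^2s^{-2}\log(2+ns^2/a^2).$$

For $s\ge a$ we use the net $\{0\}$.

Write $y\in Y$ as $y_1+y_2$, with $y_1$ in the hull and $y_2\in Y_2$. Let $y'=y_1'+y_2$, where $y_1'$ is a net point for $y_1$. The vector $\phi y-\phi y'$ vanishes at $t$ unless $|y_t|$ or $|y_t-y'_t|$ exceeds $\lambda\ell/(2n)$. The $\ell_1$ and $\ell_4$ bounds leave at most $2n/\lambda+16n/\lambda$ such indices. Hölder's inequality gives

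$$\|\phi y-\phi y'\|\le(18n/\lambda)^{1/4}\|y-y'\|_4\le3s\lambda^{-1/4}.$$

Now replace $y_2$ by a point of a Euclidean $s\lambda^{-1/4}$-net of $Y_2$. By Sudakov's inequality,

$$s\lambda^{-1/4}\sqrt{\log\mathcal N(\phi Y,4s\lambda^{-1/4})}\le Ca\lambda^{-1/4}\sqrt{\log(2+\lambda\ell/a)}+Cw(Y_2).$$

Dudley's inequality over the range $a/\sqrt n\le s\le s_1$ yields (3.1). ∎

The second lemma replaces $\log n$ by $\log(n/k)$ in the maximal inequality, while keeping the constant $\sqrt2$.

**LEMMA 3.2.**

*Let $f_j$ be at most $n$ vectors with $\|f_j\|\le f$. Let $X$ be a compact subset of $\operatorname{conv}\{\pm f_j\}\cap(X_0+rB_2)$. For an integer $1\le k\le n$, put $\Lambda=\log(3en/k)$. Then*

$$\mathbb E\sup_{x\in X}\langle z,x\rangle\le f\sqrt{2\Lambda}+Cr\sqrt{(k-1)\Lambda}+Cw(X_0). \tag{3.2}$$

*Proof:* The case $k=1$ follows from (P1), so let $k\ge2$. Consider first a nonempty piece $X'=X\cap(x_*+2rB_2)$, where $x_*$ is fixed.

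Let $x(z)$ maximize $\langle z,x\rangle$ over $X'$. Given $z$, draw i.i.d. vertices $\xi_1,\dots,\xi_k\in\{\pm f_j\}$ with mean $x(z)$. Let $P_i$ be the orthogonal projection onto $\operatorname{span}(x_*,\xi_1,\dots,\xi_{i-1})$, and put

$$\zeta=\sum_{i=1}^k(I-P_i)\xi_i .$$

The summands are orthogonal, so $\|\zeta\|\le f\sqrt k$.

Let $\bar\zeta$ be the average of $\zeta$ over all orderings of $\xi_1,\dots,\xi_k$. These vectors are exchangeable given $z$, so $\mathbb E\langle z,\zeta\rangle=\mathbb E\langle z,\bar\zeta\rangle$. But $\bar\zeta$ depends only on the multiset of draws. It therefore takes at most $\binom{2n+k-1}{k}\le e^{k\Lambda}$ values. By (P1),

$$\sum_{i=1}^k\mathbb E\langle z,(I-P_i)x(z)\rangle=\mathbb E\langle z,\bar\zeta\rangle\le kf\sqrt{2\Lambda}.$$

For the complementary terms, write

$$\langle z,P_ix(z)\rangle=\langle z,x_*\rangle+\langle P_iz,x(z)-x_*\rangle .$$

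The first summand has mean zero. Each $P_i$ ranges over at most $e^{k\Lambda}$ projections of rank at most $k$, so (P1) gives $\mathbb E\|P_iz\|\le C\sqrt{k\Lambda}$. Averaging over $i$, we obtain

$$\mathbb E\sup_{X'}\langle z,x-x_*\rangle\le f\sqrt{2\Lambda}+Cr\sqrt{k\Lambda}.$$

Finally, let $x_*$ run over an $r$-net of $X_0$ contained in $X_0$, of log-cardinality at most $Cw(X_0)^2/r^2$. The corresponding pieces cover $X$. Each supremum in the last display is convex and $2r$-Lipschitz in $z$. By (P1), taking their maximum adds at most $Cw(X_0)$ to the bound. By (P3), $\mathbb E\max\langle z,x_*\rangle\le Cw(X_0)$ as well. ∎

### 3.2 COHERENCE BOUNDS

Put $O=U\Psi$. Let $b_t=\sqrt n\,O^Te_t$ be the rows of $H\Psi$, and let $r_t$ be the restriction of $b_t$ to $\Gamma$. For every realization of the filter,

$$\frac1n\sum_tb_tb_t^T=I. \tag{3.3}$$

**LEMMA 3.3.**

*With probability at least $1-1/n$, the following bounds hold for all $t$ and all $p\ge2$:*

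$$\|r_t\|\le\sqrt S+C\sqrt{\log n},\qquad \|b_t\|_\infty\le C\sqrt{\log n},\qquad [O^Te_t]_p+[Ue_t]_p\le C\sqrt p. \tag{3.4}$$

*Proof:* Multiply each real $\sigma_\omega$ by an independent sign. Multiply one member of each conjugate pair by an independent uniform element of $\{(\pm1\pm i)/\sqrt2\}$, and the other member by its conjugate. This preserves the law of $H$. Conditionally on the original phases, every row of $H$ or $H\Psi$ now has the form $Q\xi$, where $Q$ is a fixed orthogonal matrix and $\xi$ consists of $n$ independent signs.

The function $\|(Q\xi)_\Gamma\|$ is convex and 1-Lipschitz, with mean at most $\sqrt S$. The function $n^{-1/p}\|Q\xi\|_p$ is convex and $n^{-1/p}$-Lipschitz, with mean at most $C\sqrt p$. Also $n^{-1/p}\sqrt{\log n}\le\sqrt p$.

Apply (P1) and a union bound over the rows and the integers $2\le p\le\lceil\log n\rceil$. Other values of $p$ follow by monotonicity and from $[v]_\infty\le e[v]_{\log n}$. The columns of the circulant matrix $U$ have the same entries as its rows. ∎

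From now on, $U$ is a fixed matrix satisfying (3.4). The next lemma is an uncertainty principle for the two branches. It concerns the set

$$\mathcal K=\{x:\ \|x\|_1\le1,\ \|Ux\|_1\le1\}.$$

**LEMMA 3.4.**

*(a) For $\lambda\ge1$, we have $w(\mathrm{sf}_{\lambda/n}(U\mathcal K))\le C\lambda^{-1/5}$.*

*(b) Let $u$ be an odd $\beta$-Lipschitz map into $\mathbb R^n$, with $\mathbb E\|u(g)\|^2\le\theta\beta^2n$ and $0<\theta\le1$. Then $\mathbb E\sup_{x\in\mathcal K}\langle u(g),x\rangle\le C\beta\theta^{1/7}$.*

*Proof:* Apply Lemma 3.1 with $v_j=Ue_j$, $\ell=1$ and $Y_2=\{0\}$. Summing over the levels $2^i\lambda$ gives (a).

For (b), write $\langle u,x\rangle=\langle Uu,Ux\rangle$ and split $Ux$ at height $\lambda/n$. The clipped part has norm at most $\sqrt{\lambda/n}$, so it contributes at most $\beta\sqrt{\theta\lambda}$. The vector $u(g)$ is centered because $u$ is odd. By (P1), (P3) and (a), the other part contributes at most $C\beta\lambda^{-1/5}$. Take $\lambda=\theta^{-5/7}$. ∎

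As a consequence, on multiples of $\mathcal K$ a Gaussian vector behaves almost as if its coordinates were bounded. This is what keeps $\log n$ out of the estimates.

**LEMMA 3.5.**

*Let $A$ have at most $n$ rows and $\|A\|\le1$. Let $X\subset N\mathcal K$, with $\|Ax\|_1\le\ell$ on $X$. Let $Q$ be a random matrix independent of $g$. Suppose that, for some $p\ge14$ and $0<\sigma\le\beta$,*

$$\frac1n\,\mathbb E\sum_j\|Q^Te_j\|^p\le\sigma^p,\qquad \frac1n\,\mathbb E\operatorname{tr}(QQ^T)^{p/2}\le\beta^p.$$

*Then, for every $K\ge1$,*

$$\mathbb E\sup_{x\in X}\langle Qg,Ax\rangle\le K\sigma\ell+C_pN\beta K^{1-p/7}. \tag{3.5}$$

*Proof:* Split the singular value decomposition as $Q=Q_*+\sum_{i\ge0}Q_i$. Here $Q_*$ carries the singular values at most $K\beta$, and $Q_i$ carries those in $(2^iK\beta,2^{i+1}K\beta]$. The rows of $Q_*$ are no longer than those of $Q$.

The vector $\mathrm{cl}_{K\sigma}(Q_*g)$ contributes at most $K\sigma\ell$. Given $Q$, the remainder $u=\mathrm{sf}_{K\sigma}(Q_*g)$ is odd and $K\beta$-Lipschitz, and $\theta=\mathbb E_g\|u\|^2/(nK^2\beta^2)$ is at most 1. The inequality $\mathrm{sf}_s(a)^2\le s^{2-p}|a|^p$ gives $\mathbb E\theta\le C_pK^{-p}$. Apply Lemma 3.4(b) to $A^Tu$, and then Jensen's inequality. The contribution of $u$ is at most $C_pN\beta K^{1-p/7}$.

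The expected rank of $Q_i$ is at most $n(2^iK)^{-p}$. The same argument, with $u=Q_ig$ and $\theta=\operatorname{rank}(Q_i)/n$, bounds its contribution by $CN\beta(2^iK)^{1-p/7}$. Summing over $i$ proves (3.5). ∎

### 3.3 SPARSE RECOVERY

We prove Theorems 2.1 and 2.2 together. Put

$$R=n/S,\quad L=\log R,\quad \delta=\varepsilon/100,\quad \gamma=\delta^2/2,\quad \kappa=\gamma/100,\quad N=R^{2/\varepsilon}.$$

Choose $p\ge14$ with $\kappa(p/7-1)\ge4+2/\varepsilon$, and put $q=4p/\kappa$. In this subsection constants may depend on $\varepsilon$, and $R$ exceeds a large constant depending on $\varepsilon$. Since $S\ge\log^3n$, (3.4) gives

$$\|r_t\|^2\le\nu^2:=(1+\delta)S\quad\text{for all }t.$$

Lemma 3.5 will always be used with $K=R^\kappa$ and $\beta=R^2$. Its bound is then at most

$$R^\kappa\sigma\ell+R^{-1}. \tag{3.6}$$

Additional samples cannot destroy recovery, so take $|\Omega_1|$ to be the smallest admissible integer. We use three independent batches:

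- a *main batch* of $m=|\Omega_1|-S$ independent uniform indices $t_1,\dots,t_m$ in branch 1;
- an *auxiliary batch* in branch 1, containing each index independently with probability $\eta=S/(2n)$;
- for Theorem 2.1 only, an auxiliary batch of the same kind in branch 2.

Except with probability $2e^{-S/6}$, each auxiliary batch has at most $S$ elements. Padding with random indices then couples the batches to subsets of $\Omega_1$ and $\Omega_2$. In both theorems, $m\le n$ and

$$m/\nu^2\ge(2+0.9\varepsilon)L. \tag{3.7}$$

In Theorem 2.2 we also have $m/\nu^2\ge\log S+\varepsilon L$.

It suffices to prove that every nonzero coefficient vector $h$ annihilated by all the batches satisfies

$$|\langle z,h_\Gamma\rangle|<\|h_{\Gamma^c}\|_1. \tag{3.8}$$

Indeed, $\|\alpha_0+h\|_1\ge\|\alpha_0\|_1+\langle z,h_\Gamma\rangle+\|h_{\Gamma^c}\|_1$.

Let $B$ be the matrix with rows $b_{t_1},\dots,b_{t_m}$. We regard $\mathbb R^\Gamma$ as a subspace of $\mathbb R^n$ and extend operators on it by zero. On $\ker B$, the next lemma expresses $h_\Gamma$ through $h_{\Gamma^c}$ in two ways. The first leaves a very small remainder. The second has columns of nearly optimal length.

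**LEMMA 3.6.**

*With probability at least $1-CR^{-\gamma}$, the main batch has the following properties.*

*(a) There are a contraction $\Pi$ on $\mathbb R^\Gamma$ and a matrix $V$ with columns $v_j$, $j\notin\Gamma$, such that*

$$Oh=Vh_{\Gamma^c}+O\Pi h\qquad(h\in\ker B), \tag{3.9}$$

$$\|\Pi\|_{HS}^2\le SR^{-2-2\gamma},\qquad \frac1n\sum_j[v_j]_q^q\le R,\qquad \frac1n\operatorname{tr}(V^TV)^{p/2}\le R^p. \tag{3.10}$$

*In the setting of Theorem 2.2, also $\|\Pi\|^2_{HS}\le R^{-2\gamma}$.*

*(b) There are an orthogonal projection $P$ on $\mathbb R^\Gamma$, of rank at most $SR^{-\gamma}$, and vectors $f_j$ such that*

$$(I-P)h_\Gamma=\sum_{j\notin\Gamma}h_jf_j\quad(h\in\ker B),\qquad \|f_j\|\le f:=\frac{1+\delta}{1-\delta}\,\frac{\nu}{\sqrt m}. \tag{3.11}$$

*Proof:* (a) Put $Z_i=I-\nu^{-2}r_{t_i}r_{t_i}^T$ and $\Pi=Z_1\cdots Z_m$. Telescoping $I-\Pi$ and using $Bh=0$ gives

$$h_\Gamma=\Pi h_\Gamma+\sum_{j\notin\Gamma}h_jG_j,\qquad G_j=-\nu^{-2}\sum_{i=1}^mb_{t_i}(j)\,Z_1\cdots Z_{i-1}r_{t_i}.$$

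This is (3.9) with $v_j=O(e_j+G_j)$.

Fix $x\in\mathbb R^\Gamma$. Put $x^{(i)}=Z_i\cdots Z_1x$ and $a_i=\langle x^{(i-1)},r_{t_i}\rangle/\nu$. Since $Z_i^2\preceq Z_i$,

$$\|x^{(i)}\|^2\le\|x^{(i-1)}\|^2-a_i^2,\qquad\text{so}\qquad \sum_ia_i^2\le\|x\|^2. \tag{3.12}$$

By (3.3), the conditional mean of $a_i^2$ is $\|x^{(i-1)}\|^2/\nu^2$. Hence $\mathbb E\|\Pi\|_{HS}^2\le Se^{-m/\nu^2}$. Markov's inequality gives both bounds on $\Pi$.

Next,

$$\langle x,G_j\rangle=-\nu^{-1}\sum_ia_ib_{t_i}(j).$$

The summands are martingale differences, because $\sum_tb_t(j)r_t=0$ for $j\notin\Gamma$. Burkholder's inequality, Jensen's inequality and (3.12) give

$$\mathbb E|\langle x,G_j\rangle|^q\le C\nu^{-q}\|x\|^{q-2}\,\mathbb E\sum_ia_i^2|b_{t_i}(j)|^q .$$

Averaging over $j$ and using (3.4), we get $n^{-1}\sum_j\mathbb E|\langle x,G_j\rangle|^q\le C(\|x\|/\nu)^q$. Now take $x=r_t$ and average over $t$. Since $\sqrt n\,v_j(t)=b_t(j)+\langle r_t,G_j\rangle$, it follows that $n^{-1}\sum_j\mathbb E[v_j]_q^q\le C$.

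Finally, (3.12) and Cauchy–Schwarz give $\|\sum_jh_jG_j\|\le\|Bh\|/\nu$ for $h$ supported on $\Gamma^c$. The eigenvalues of $B^TB$ are $nk_t$, where $k_t$ counts the draws equal to $t$. Each $k_t$ is binomial with mean at most 1. Therefore

$$\frac1n\,\mathbb E\operatorname{tr}(V^TV)^{p/2}\le\mathbb E(1+Rk_t)^{p/2}\le CR^{p/2}.$$

Markov's inequality completes (3.10).

(b) Let $M=\sum_ir_{t_i}r_{t_i}^T$, and let $P$ be its spectral projection for the eigenvalues below $(1-\delta)m$. By (P5) with $\theta=\delta$,

$$\mathbb E\operatorname{rank}P\le Se^{-\delta^2m/(2\nu^2)}\le SR^{-2\gamma}.$$

Markov's inequality gives the rank bound.

Let $M^\dagger$ be the inverse of $M$ on the range of $I-P$, and zero on the range of $P$. The identity in (3.11) holds with

$$f_j=-M^\dagger\sum_ib_{t_i}(j)r_{t_i}.$$

The last sum has independent centered terms of norm at most $C\nu\sqrt{\log n}$. Its expected norm is at most $\nu\sqrt m$, and its variance in any unit direction is at most $Cm\log n$. By (P4), with probability at least $1-1/n$, its norm is at most

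$$(1+\delta/2)\nu\sqrt m+C\sqrt m\log n+C\nu\log^{3/2}n\le(1+\delta)\nu\sqrt m$$

for all $j$. Here we used $\nu^2\ge\log^3n$ and $m\ge L\log^3n$. ∎

Fix a main batch with these properties. Put $\ell_1=R^{1/2+3\kappa}$ and $\ell_2=R^{1+3\kappa}$, and define

$$T=\{h\in\ker B:\ \|h_{\Gamma^c}\|_1\le1,\ \ \|Oh\|_1\le\ell_1,\ \ \|\Psi h\|_1\le\ell_2\}.$$

For Theorem 2.2, omit the last constraint. In both cases $T$ is compact and symmetric, and $\Psi T\subset N\mathcal K$. For Theorem 2.2 this inclusion follows from $\|\Psi h\|_1\le\sqrt n\,\ell_1$ and $n\le R^{1/\varepsilon}$. The set $T$ does not depend on $z$ or on the auxiliary batches.

**LEMMA 3.7.**

*(a) Let $D$ be either $I$ or $\eta^{-1/2}\operatorname{diag}(\chi_t)$, where the $\chi_t$ are independent Bernoulli variables of mean $\eta$. Then*

$$\mathbb E\sup_{h\in T}\langle Dg,Oh\rangle\le R^{2\kappa}. \tag{3.13}$$

*(b) There is a set $X_0$ such that*

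$$T\subset X_0+rB_2,\qquad w(X_0)\le R^{-\kappa},\qquad r=R^{9\kappa}/\sqrt S. \tag{3.14}$$

*Proof:* Rosenthal's inequality gives $\mathbb E\|Dv\|^p\le C(\|v\|^p+\eta^{1-p/2}\|v\|_p^p)$. We have $\eta n\ge1$, and $\|Ox\|_\infty^2\le4\eta\|x\|^2$ for $x\in\mathbb R^\Gamma$. Consequently

$$\mathbb E\|Dv\|^p\le C[v]_p^p\quad(v\in\mathbb R^n),\qquad \mathbb E\|DOx\|^p\le C\|x\|^p\quad(x\in\mathbb R^\Gamma). \tag{3.15}$$

Also $\|D\|\le\sqrt{2R}$. Together with (3.10), this justifies $\beta=R^2$ in every use of Lemma 3.5 below.

*The remainder in (3.9).* This is where the direct branch is needed. Let

$$E=\{t:\ \|\Pi r_t\|^2>SR^{-\gamma}\}.$$

By (3.3) and (3.10), $|E|\le nR^{-2-\gamma}$. In the setting of Theorem 2.2, $E$ is empty.

Let $1_E$ denote the coordinate projection onto $E$, and put $Q=O\Pi^TO^TD$. Then

$$\langle Dg,O\Pi h\rangle=\langle 1_{E^c}Qg,\,Oh\rangle+\langle U^T1_EQg,\,\Psi h\rangle. \tag{3.16}$$

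Row $t$ of $Q$ is $n^{-1/2}DO\Pi r_t$. By (3.15), Lemma 3.5 applies to the first term with $\sigma=CR^{-1/2-\gamma/2}$ and $\ell=\ell_1$.

The second term vanishes for Theorem 2.2. For Theorem 2.1, row $s$ of $U^T1_EQ$ is $DO\Pi O^T1_EUe_s$. By Hölder's inequality and (3.4),

$$\|1_EUe_s\|\le(|E|/n)^{1/2-1/q}[Ue_s]_q\le R^{-1-\gamma/3}.$$

By (3.15), Lemma 3.5 applies with $\sigma=CR^{-1-\gamma/3}$ and $\ell=\ell_2$. Adding the two bounds (3.6) gives

$$\mathbb E\sup_{h\in T}\langle Dg,O\Pi h\rangle\le CR^{4\kappa-\gamma/3}\le R^{-\gamma/4}. \tag{3.17}$$

*Part (a).* By (3.10) and (3.15), Lemma 3.5 applies to $\langle V^TDg,h_{\Gamma^c}\rangle$ with $\sigma=R^{\kappa/2}$ and $\ell=1$. Combining this with (3.9) and (3.17) proves (3.13).

*Part (b).* Let $J=\{j:[v_j]_q>R^\kappa\}$. By (3.10),

$$\frac1n\sum_{j\in J}\|v_j\|^p\le R^{1-\kappa(q-p)}\le R^{-p}.$$

Consider the set

$$Y_2=\Big\{\sum_{j\in J}h_jv_j+O\Pi h:\ h\in T\Big\}.$$

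Apply Lemma 3.5 with $\sigma=R^{-1}$ and $\ell=1$ to the sum over $J$, and (3.17) with $D=I$ to the other term. This gives $w(Y_2)\le2R^{-\gamma/4}$. Moreover, $OT\subset\operatorname{conv}\{\pm v_j:j\notin J\}+Y_2$, so Lemma 3.1 applies to $OT$ with $a=R^\kappa$ and $\ell=\ell_1$.

Put $s=R^{12\kappa}\ell_1/n$. Let $i_*\le CL$ be the least integer with $2^{i_*}s\ge(NR)^5N/n$. For $y\in OT$, write

$$y=\mathrm{cl}_s(y)+\sum_{0\le i<i_*}\phi_{2^is}(y)+\mathrm{sf}_{2^{i_*}s}(y).$$

The first term has norm at most $\sqrt{s\ell_1}=r$. By Lemma 3.1, each middle term ranges over a set of width at most $CL^{3/2}R^{-2\kappa}$. By Lemma 3.4(a) and $\Psi T\subset N\mathcal K$, the last term ranges over a set of width at most $C/R$. These widths sum to at most $R^{-\kappa}$. Applying $O^T$ proves (3.14). ∎

*Proof of Theorems 2.1 and 2.2:* There are two steps.

*Step 1: every normalized null vector lies in $T$.* Let $\chi_t$ be the selectors of an auxiliary batch. Put $y(h)=Oh$ for branch 1 and $y(h)=\Psi h$ for branch 2. Define

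$$\Delta=\sup_{h\in T}\sum_t(\eta-\chi_t)|y_t(h)|\ \ge0 .$$

Symmetrization, contraction and comparison of signs with Gaussians give

$$\mathbb E\Delta\le3\,\mathbb E\sup_{h\in T}\sum_tg_t\chi_ty_t(h).$$

By (3.13), this is at most $3\sqrt\eta\,R^{2\kappa}$ for branch 1. For branch 2 it is at most $3w(T)\le3R^{2\kappa}$.

If the batch annihilates $h\in T$, then $\|y(h)\|_1\le\Delta/\eta$. By Markov's inequality, with probability at least $1-CR^{-\kappa}$, every $h\in T$ annihilated by the auxiliary batches satisfies

$$\|Oh\|_1\le\ell_1/2,\qquad \|\Psi h\|_1\le\ell_2/2. \tag{3.18}$$

Here and in the next display, the term involving $\ell_2$ is omitted for Theorem 2.2.

Now let $h\ne0$ be annihilated by all the batches. Scale it so that

$$\max\{\|h_{\Gamma^c}\|_1,\ \|Oh\|_1/\ell_1,\ \|\Psi h\|_1/\ell_2\}=1.$$

Then $h\in T$, and (3.18) forces $\|h_{\Gamma^c}\|_1=1$. Thus (3.8) follows once we show that $\sup_T\langle z,h_\Gamma\rangle<1$.

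*Step 2: the supremum is below one.* Split $h_\Gamma$ by the projection $P$ of Lemma 3.6(b). By (3.14) and (P3),

$$\mathbb E\sup_T\langle z,Ph_\Gamma\rangle\le Cw(X_0)+r\sqrt{\operatorname{rank}P}\le CR^{-\kappa}.$$

This supremum is nonnegative, so it is below $\varepsilon/32$ with probability at least $1-CR^{-\kappa}$.

By (3.11) and (3.14), Lemma 3.2 applies to $X=\{(I-P)h_\Gamma:h\in T\}$. Take $k=\lceil SR^{-\gamma}\rceil$. Then $\Lambda\le(1+\delta)L$, and (3.7) gives

$$2f^2\Lambda\le\frac{(1+\delta)^3}{(1-\delta)^2(1+0.45\varepsilon)}\le1-\frac\varepsilon4 .$$

The other two terms of (3.2) are at most $CR^{9\kappa-\gamma/2}\sqrt L+CR^{-\kappa}$. Hence

$$\mathbb E\sup_T\langle z,(I-P)h_\Gamma\rangle\le1-\varepsilon/8+CR^{-\kappa}.$$

This supremum is convex and $f$-Lipschitz in $z$, with $f^2\le1/L$. By (P1), it is below $1-\varepsilon/16$ with probability at least $1-2R^{-c}$.

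The two parts sum to less than 1, which proves (3.8). Every exceptional event above has probability at most $CR^{-c}$. Decreasing $c$ gives the stated bound. ∎

### 3.4 LOWER BOUNDS

*Proof of Theorem 2.3:* (a) We argue through the Gaussian threshold of [3], and include a short proof. Let $L=\log(n/S)$ and $m=\lfloor(2-\varepsilon)SL\rfloor$. Adding rows, we may assume that $\Phi$ has rank $m$.

Fix $\Gamma$ and draw $\Psi$ from Haar measure. Then $\ker(\Phi\Psi)$ is distributed as the kernel of a standard Gaussian $m\times n$ matrix $A$. It suffices to bound the probability of recovery for $A$, since some fixed $\Psi$ does no better than the average.

By duality, recovery requires $\lambda\in\mathbb R^m$ with $A_\Gamma^T\lambda=z$ and $\|A_{\Gamma^c}^T\lambda\|_\infty\le1$. With probability at least $1-e^{-S/2}$, we have $\|A_\Gamma z\|\le\sqrt S(\sqrt m+\sqrt S)$. Since $\langle A_\Gamma z,\lambda\rangle=S$, this forces

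$$\|\lambda\|\ge\big(\sqrt{(2-\varepsilon)L}+1\big)^{-1}.$$

Let $X$ consist of the vectors on $\Gamma^c$ with exactly $m$ nonzero entries, each equal to $\pm1/m$. They all have norm $m^{-1/2}$. Gordon's inequality [23] gives

$$\mathbb E\min_{\|\lambda\|=1}\max_{x\in X}\langle Ax,\lambda\rangle\ge w(X)-1.$$

Splitting $\Gamma^c$ into $m$ blocks and maximizing in each block shows that $w(X)\ge(1-o(1))\sqrt{2L}$ as $L\to\infty$. The min-max is $m^{-1/2}$-Lipschitz in $A$. Thus, with probability at least $1-e^{-m/2}$,

$$\|A_{\Gamma^c}^T\lambda\|_\infty\ge\big((1-o(1))\sqrt{2L}-2\big)\|\lambda\|\quad\text{for all }\lambda .$$

For large $L$, the two estimates exclude a dual vector.

(b) Let $\Gamma$ index the real Fourier vectors spanning the $S$-periodic signals. A circulant matrix preserves this space. If the samples miss a residue class modulo $S$, then $\Phi\Psi$ has a nonzero null vector $h$ supported on $\Gamma$. The function $\|\alpha_0+th\|_1$ is affine near $t=0$, so $\alpha_0$ is not a unique minimizer.

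Each class has $R=n/S$ elements and is missed with probability

$$\prod_{i=0}^{R-1}\Big(1-\frac m{n-i}\Big)\ge\Big(1-\frac m{n-R}\Big)^R .$$

Under either hypothesis, the expected number of missed classes tends to infinity. The events that different classes are missed are pairwise negatively correlated. By Chebyshev's inequality, some class is missed with probability tending to one. ∎

## IV. CONCLUSIONS

For a fixed support and random signs, a random-phase filter together with $S$ direct samples matches the Gaussian sample count in every orthonormal basis, to leading order as $S/n\to0$ with $S\ge\log^3n$. The proof shows how the branches cooperate. After slightly more than $2S\log(n/S)$ filtered samples, the unresolved part of the problem is confined to a fraction less than $(S/n)^2$ of the filter outputs. That part is spread out in time, and $S$ direct samples control it.

The results concern noiseless, nonuniform recovery with a filter of unit gain. They do not cover arbitrary signs or the unnormalized i.i.d. taps of [1], and they do not give the exact threshold at a fixed ratio $S/n$.

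## REFERENCES

[1] L. Li, Y. Xiang and F. Li, Theoretical analysis of compressive sensing via random filter, arXiv:0811.0152.

[2] J. Romberg, Compressive sensing by random convolution, *SIAM J. Imaging Sci.* 2 (2009).

[3] D. Donoho and J. Tanner, Counting faces of randomly projected polytopes when the projection radically lowers dimension, *J. Amer. Math. Soc.* 22 (2009).

[4] V. Chandrasekaran, B. Recht, P. Parrilo and A. Willsky, The convex geometry of linear inverse problems, *Found. Comput. Math.* 12 (2012).

[5] J. Tropp, M. Wakin, M. Duarte, D. Baron and R. Baraniuk, Random filters for compressive sampling and reconstruction, *Proc. ICASSP* (2006).

[6] F. Krahmer, S. Mendelson and H. Rauhut, Suprema of chaos processes and the restricted isometry property, *Comm. Pure Appl. Math.* 67 (2014).

[7] S. Mendelson, H. Rauhut and R. Ward, Improved bounds for sparse recovery from subsampled random convolutions, *Ann. Appl. Probab.* 28 (2018).

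[8] Z. Chen, Y. Zhang, Y. Ji, Z. Dong and W. Liu, A projection criterion for Gaussian phase transitions in basis pursuit, arXiv:2612.44452.

[9] J. Tropp, Improved analysis of the subsampled randomized Hadamard transform, *Adv. Adapt. Data Anal.* 3 (2011).

[10] Y. Yang, Subspace embeddings with the rerandomized SRHT, arXiv:2609.13946.

[11] T. Strohmer and R. Vershynin, A randomized Kaczmarz algorithm with exponential convergence, *J. Fourier Anal. Appl.* 15 (2009).

[12] D. Gross, Recovering low-rank matrices from few coefficients in any basis, *IEEE Trans. Inform. Theory* 57 (2011).

[13] J.-J. Fuchs, On sparse representations in arbitrary redundant bases, *IEEE Trans. Inform. Theory* 50 (2004).

[14] J. Bourgain, An improved estimate in the restricted isometry problem, *Geometric Aspects of Functional Analysis* (2014).

[15] I. Haviv and O. Regev, The restricted isometry property of subsampled Fourier matrices, arXiv:1507.01768.

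[16] S. Mendelson, Learning without concentration, *J. ACM* 62 (2015).

[17] Y. Gordon, A. Litvak, S. Mendelson and A. Pajor, Gaussian averages of interpolated bodies and applications to approximate reconstruction, *J. Approx. Theory* 149 (2007).

[18] P. Bellec, Localized Gaussian width of $M$-convex hulls with applications to Lasso and convex aggregation, *Bernoulli* 25 (2019).

[19] M. Ledoux and M. Talagrand, *Probability in Banach Spaces*, Springer, 1991.

[20] R. Vershynin, *High-Dimensional Probability*, Cambridge University Press, 2018.

[21] O. Bousquet, A Bennett concentration inequality and its application to suprema of empirical processes, *C. R. Math. Acad. Sci. Paris* 334 (2002).

[22] J. Tropp, User-friendly tail bounds for sums of random matrices, *Found. Comput. Math.* 12 (2012).

[23] Y. Gordon, Some inequalities for Gaussian processes and applications, *Israel J. Math.* 50 (1985).
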